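\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Robust Local Inverse and Approximation Estimates\\ for Splines with Arbitrary Knots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every univariate spline space $S$ of degree $p\ge1$ has a local mesh
size $\rho$ for which the inverse inequality $\norm{\rho s'}\le c\norm{s}$ and the
error estimate $\norm{u-Qu}\le c\norm{\rho u'}$ for the $L_2$-projector $Q$ both hold
with an absolute constant. No condition is imposed on the position or multiplicity of
the knots, or on boundary values. The value $\rho(t)$ is the squared $L_2$-distance
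from $S$ of the unit step at $t$. Every Lipschitz weight which admits the error
estimate dominates $\rho$ up to a constant. The proof rests on a partial fraction
expansion for quotients of splines.

As a consequence, the $L_2$-orthogonal splitting induced by any tensor product spline
space is stable in the $\rho$-weighted $H^1$-seminorm, uniformly in degrees, knots and
dimension. In one dimension we give two further applications. For $C^1$ splines, a
weighted mass matrix is a robust multigrid smoother without boundary correction,
provided that the weights on consecutive levels are comparable. For continuous
splines, a suitable parametrization brings the largest discrete eigenvalue down to the
optimal order $(\dim S)^2$.
\end{abstract}

\section{Introduction}

Isogeometric Analysis (IgA) \cite{HCB} discretizes partial differential equations
with splines, whose knots, degree and smoothness can all be varied. Much of the
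analysis of a discretization, and of solvers for it, rests on two estimates: an
approximation error estimate and an inverse inequality. They are most useful when they
involve the same mesh size. For splines of a fixed degree, such pairs are classical.
In IgA one needs them to be \emph{robust}, that is, to have constants which do not
depend on the degree.

For uniform grids and maximum smoothness, Takacs and Takacs \cite{TT} found a robust
pair in the subspace of splines whose odd derivatives of order less than $p$ vanish at
the boundary. In the full space, the inverse inequality is not robust. This failure is
responsible for the spectral outliers observed in \cite{CRBH}; the constants are
studied numerically in \cite{CE}. The robust multigrid methods of \cite{HTZ,HT} are
built around it. In particular, Hofreither and Takacs \cite{HT} deduce from the pair
of estimates that the subspace and its $L_2$-orthogonal complement form an
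$H^1$-stable splitting. They apply a mass smoother in the former and treat the latter
separately.

Less is known for general knots. Sande, Manni and Speleers \cite{SMS1,SMS2} proved
robust error estimates for all knot vectors in terms of the largest knot span. They
also proved robust inverse inequalities in terms of the smallest span, for simple knots
and under boundary constraints. These estimates are global, and they match only on
quasi-uniform grids. The local estimates of \cite{BBRS} require $C^k$ splines with
$p\ge2k+1$. Polynomial inverse inequalities, applied span by span, ignore the
smoothness and lose powers of $p$. On a single span there is a complete theory, that of
Ditzian and Totik \cite{DT}, in which $\sqrt{t(1-t)}/p$ plays the role of the mesh size.

The present work provides a matching local pair for \emph{every} spline space. We
replace the length of the knot spans by a mesh size $\rho$ which is read off from the
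space itself. With this choice, both estimates hold in the full space, pointwise and in
$L_q$ for $1<q<\infty$, with constants independent of the degree and the knots. To our
knowledge, this is new even for uniform knots of maximum smoothness.

The obstacle is that the polynomial proofs multiply and divide polynomials, and these
operations do not preserve a spline space. We show that a spline with the largest
possible number of zeros can nevertheless be divided by a linear factor, up to a
monotone correction. For the Chebyshev spline $T$ of a space with simple knots, this
gives
\[
  |s'(x)|\le\int_0^1|s(y)|\Big(\frac{T(x)-T(y)}{x-y}\Big)^2dy\qquad\forall s\in S.
\]
Repeated division produces localized approximations of step functions at the scale
which appears in this kernel.

Several ideas are borrowed. The inequality above is modeled on the interpolation
formula of M.~Riesz \cite{Riesz}. Localizing a Chebyshev polynomial by dividing out
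zeros is a standard device in polynomial approximation (cf.~\cite{DL}). That the zeros
of generalized Chebyshev polynomials govern approximation was shown by Borwein
\cite{Borwein}. The passage from the two estimates to a stable splitting follows
\cite{HT}.

Section~\ref{sec:pre} defines the mesh size and states the main theorem.
Sections~\ref{sec:inv} and~\ref{sec:app} prove the inverse inequality and the
approximation estimate for simple knots. Stable splittings are derived in
Section~\ref{sec:split}, and Section~\ref{sec:mg} treats multigrid and outliers.
Multiple knots are handled in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Spline spaces and their mesh size}

Let $p\ge1$ and $0<t_1\le\dots\le t_{m-1}<1$, where no knot occurs more than $p+1$
times. Let $S$ be the space of piecewise polynomials of degree $p$ on $[0,1]$ which are
$C^{p-\mu}$ at a knot of multiplicity $\mu$. Its dimension is $n=m+p$. Derivatives of
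splines are taken piecewise, and $\partial S:=\{s':s\in S\}$ is a spline space of
degree $p-1$.

We write $\norm\cdot_q$ for the norm of $L_q(0,1)$, omit the index if $q=2$, and let
$Q$ be the $L_2$-orthogonal projector onto $S$. The letter $c$ denotes positive
\emph{absolute} constants. Any dependence on a parameter is shown by a subscript.

Let $\chi_t$ be the indicator function of $(t,1]$. The \emph{mesh size} of $S$ is the
function
\begin{equation}\label{eq:rho}
  \rho(t):=\min_{s\in S}\norm{\chi_t-s}^2,\qquad t\in[0,1].
\end{equation}
If $M$ is the mass matrix of the B-splines $\varphi_i$ and
$b_i(t)=\int_t^1\varphi_i$, then $\rho(t)=1-t-b(t)^\top M^{-1}b(t)$. One evaluation
thus costs one banded solve.

\subsection{The main result}

\begin{theorem}\label{thm:main}
The following holds for every degree $p\ge1$ and every knot vector. In (i) and (ii),
$x\in(0,1)$ is any point which is not a knot.
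\begin{itemize}
\item[(i)] For all $s\in S$,
\[
  |s'(x)|\le c\int_0^1\frac{|s(y)|}{(\rho(x)+|x-y|)^2}\,dy .
\]
\item[(ii)] For every integer $N\ge2$, there is a linear operator
$\Pi:W^{1,1}(0,1)\to S$ with
\[
  |(u-\Pi u)(x)|+\rho(x)|(\Pi u)'(x)|
  \le c_N\int_0^1\Big(\frac{\rho(t)}{\rho(t)+|x-t|}\Big)^N|u'(t)|\,dt .
\]
\item[(iii)] We have $\rho(x)\le c(\rho(t)+|x-t|)$ for all $x,t\in[0,1]$. For
$\eps>0$, the set $\{\rho<\eps\}$ has measure at most $c\eps n$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:norm}
For $1<q<\infty$, $s\in S$ and $u\in W^{1,q}(0,1)$, we have (with $N=2$)
\[
  \norm{\rho s'}_q\le c_q\norm{s}_q,\qquad
  \norm{u-\Pi u}_q+\norm{\rho(\Pi u)'}_q\le c_q\norm{\rho u'}_q .
\]
In particular, $\norm{u-Qu}\le c\norm{\rho u'}$ for $u\in H^1(0,1)$. If $1\le r\le p$
and $\bar\rho$ is the pointwise maximum of the mesh sizes of
$S,\partial S,\dots,\partial^{r-1}S$, then
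\[
  \min_{s\in S}\norm{u-s}_q\le c_{q,r}\norm{\bar\rho^{\,r}u^{(r)}}_q
  \qquad\forall u\in W^{r,q}(0,1).
\]
\end{corollary}
\begin{proof}
Let $\mathcal M$ be the Hardy--Littlewood maximal operator. For $\delta>0$,
\[
  \int\frac{\delta\,|\phi(y)|}{(\delta+|x-y|)^2}\,dy\le2\mathcal M\phi(x).
\]
Hence $\rho|s'|\le c\mathcal Ms$. Likewise, the integral of the right-hand side of (ii)
against $|\phi|$ is at most $c\int\rho|u'|\mathcal M\phi$. The first two estimates
follow since $\mathcal M$ is bounded in $L_q$ and in its dual.

For the last one, let $0\le k<r$ and let $\Pi_k$ be the operator for $\partial^kS$ and
$N=k+2$. By (iii), $\bar\rho(x)\le c(\bar\rho(t)+|x-t|)$. The same argument therefore
gives $\norm{\bar\rho^{\,k}(v-\Pi_kv)}_q\le c_{q,r}\norm{\bar\rho^{\,k+1}v'}_q$. Apply
this to $v=u^{(k)}-s$, where $s\in\partial^kS$ is a primitive of an arbitrary element
of $\partial^{k+1}S$, and use induction on $k$.
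\end{proof}

The weight $\rho$ cannot be replaced by an essentially smaller Lipschitz weight.

\begin{lemma}\label{lem:sharp}
Let $w\ge0$ have Lipschitz constant at most one, and let
$\norm{u-Qu}\le C\norm{wu'}$ for all $u\in H^1(0,1)$. Then $\rho\le(1+2C)^2w$.
\end{lemma}
\begin{proof}
Let $u$ rise linearly from $0$ to $1$ on $[t,t+\delta]$ and be constant on either side.
Then
\[
  \rho(t)^{1/2}\le\norm{\chi_t-u}+\norm{u-Qu}
  \le\delta^{1/2}+C(w(t)+\delta)\delta^{-1/2}.
\]
Let $\delta$ decrease to $w(t)$.
\end{proof}

By \cite[Theorem~1.1]{SMS1}, the lemma applies with $C=1/\pi$ and $w=h_{\max}$, the
length of the largest span. Thus $\rho\le3h_{\max}$. Conversely, (iii) provides for
every $\delta>0$ a set of measure at most $\delta$ outside of which
$\rho\ge\delta/(cn)$. The $L_2$-norm of $s'$ outside this set is at most
$cn\delta^{-1}\norm s$, whatever the degree and the knots are.

\subsection{Sign changes}

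From here to the end of Section~\ref{sec:app}, \emph{all knots are simple}. We extend
splines to $\R$ by their first and last polynomial pieces. Let $Z(f)$ be the number of
sign changes of $f$ on $\R$, zeros being ignored. For a continuous piecewise polynomial
$f$, we have $Z(f)\le Z(f')+1$.

\begin{lemma}\label{lem:count}
Let $s,v\in S$.
\begin{itemize}
\item[(a)] $Z(s)\le n-1$.
\item[(b)] If $Z(v)\ge n-2$, then $Z(xv+s)\le n+1$.
\item[(c)] If $Z(v)=n-1$ and $\lambda\ne0$, then $Z(v'-\lambda v)\le n-1$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $s^{(p)}$ is constant on each of the $m$ spans, which gives (a).

If $g$ is affine on each span, list its $m$ slopes and $m-1$ jumps from left to right.
Then $Z(g)$ exceeds the number of sign changes in this list by at most one. Two
neighboring slopes of opposite sign produce exactly one sign change in the list,
whatever the jump between them is.

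For (c), take $g=(v'-\lambda v)^{(p-1)}$. Its slopes are the values of
$-\lambda v^{(p)}$, and they alternate. Hence $Z(g)\le m$, and the claim follows.

For (b), take $g=(xv+s)^{(p)}$, whose slopes are the values of $(p+1)v^{(p)}$. We claim
that the list has at most $m$ sign changes. This is trivial for $m\le2$. For $m\ge3$,
we have $Z(v^{(p)})\ge m-2$, so the slopes alternate once one of them is left out. If
this is the first or last slope, the list has at most $(m-2)+2$ sign changes. Otherwise
its two neighbors have opposite signs and are separated by three entries. They enclose
an odd number of sign changes, hence at most three, and the total is at most $(m-3)+3$.
Thus $Z(g)\le m+1$ and $Z(xv+s)\le m+1+p$.
\end{proof}

We call $A\in S$ \emph{regular} if it has exactly $n-1$ real zeros, all of which are
simple and different from the knots. If $Z(A)=n-1$, then $A+\eps$ is regular for all
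small $\eps$ with finitely many exceptions.

\begin{lemma}\label{lem:logc}
If $A$ is regular, then $\log|A|$ is concave on every interval where $A$ has no zero.
\end{lemma}
\begin{proof}
Otherwise, such an interval contains points $x<y$ with
$(A'/A)(x)<\lambda<(A'/A)(y)$ for some $\lambda\ne0$. The values of $A'-\lambda A$ at
the zeros of $A$ show $n-2$ sign changes, and the points $x,y$ add two more. This
contradicts Lemma~\ref{lem:count}(c).
\end{proof}

\section{A robust local inverse inequality}\label{sec:inv}

\subsection{Partial fractions for splines}

The next lemma is the key to both estimates. For polynomials, it holds with
$\gamma_z=0$.

\begin{lemma}\label{lem:pf}
Let $A\in S$ be regular. For every zero $z$ of $A$, there is a function
\[
  f_z(x)=\frac1{x-z}-\gamma_z(x)\qquad\text{with}\qquad Af_z\in S
\]
such that $f_z$ is nonincreasing on each side of $z$, and $\gamma_z$ is continuous and
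nonincreasing on $\R$ with $\gamma_z(+\infty)=0$. Moreover,
\begin{equation}\label{eq:pf}
  \frac sA=\mathrm{const}+\sum_{A(z)=0}\frac{s(z)}{A'(z)}\,f_z\qquad\forall s\in S.
\end{equation}
\end{lemma}
\begin{proof}
Throughout, $\lambda$ is a real number outside a suitable finite set.

Suppose that $s\in S$ vanishes at all zeros of $A$. Then $s/A$ is continuous, and
$Z(s-\lambda A)=n-1+Z(s/A-\lambda)$. By Lemma~\ref{lem:count}(a), $s/A$ is constant.
So evaluation at the zeros of $A$ has kernel $\operatorname{span}A$ and maps $S$ onto
$\R^{n-1}$.

Fix $z$, and choose $s$ with $s(z)=A'(z)$ which vanishes at the other zeros. Then
$f:=s/A=(x-z)^{-1}+g$ with a continuous function $g$. We have
\[
  s-\lambda A=\frac{A}{x-z}\,F,\qquad F:=(x-z)(f-\lambda),\qquad F(z)=1 .
\]
Thus $Z(s-\lambda A)=n-2+Z(F)$, and so $Z(F)\le1$. This excludes
$f(x)<\lambda<f(y)$ for points $x<y$ on the same side of $z$. It also excludes
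$f(x)>\lambda>f(y)$ for $x<z<y$. Hence $f$ is nonincreasing on each side of $z$ and has
finite limits
\begin{equation}\label{eq:limits}
  f(-\infty)\le f(+\infty).
\end{equation}

Since $Z(s-\lambda A)\ge n-2$, Lemma~\ref{lem:count}(b) shows that
\[
  (x-z)(s-\lambda A)-(1-\eps)A=A\cdot\big((x-z)(g-\lambda)+\eps\big)
\]
has at most $n+1$ sign changes. For small $\eps\ne0$, the second factor on the right
does not vanish at any zero of $A$, so it has at most two sign changes. Letting
$\eps\to0$, we obtain $Z((x-z)(g-\lambda))\le2$. For $\lambda\ne g(z)$, this means
$Z(g-\lambda)\le1$. Therefore $g$ is monotone, and by \eqref{eq:limits} it is
nondecreasing. We set $f_z:=f-f(+\infty)$.

Finally, for any $s\in S$, the spline $s-\sum_z s(z)A'(z)^{-1}Af_z$ vanishes at all
zeros of $A$. This gives \eqref{eq:pf}.
\end{proof}

The two monotonicity statements together say that, away from the knots,
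\begin{equation}\label{eq:fprime}
  0\le-f_z'(x)\le(x-z)^{-2}.
\end{equation}

\subsection{The Chebyshev spline}

There is a spline $T\in S$ with $|T|\le1$ on $[0,1]$ which takes the values $\pm1$
alternately at $n$ points of $[0,1]$; see \cite{Demko} and \cite[Chapter~XIII]{deBoor}.
As $Z(T)=n-1$, every piece of $T$ has degree exactly $p$. The derivative $T'$ changes
sign at the $n-2$ inner alternation points, and it cannot have further sign changes.
These points therefore divide $[0,1]$ into \emph{cells} $J_1,\dots,J_{n-1}$, each of
which $T$ maps monotonically onto $[-1,1]$.

On each cell, $|T'|$ is log-concave. For $p=1$, it is constant there. For $p\ge2$, it
has no zero inside the cell, since otherwise one of $T'\pm\eps$ would have too many
sign changes. We can then apply Lemma~\ref{lem:logc} in $\partial S$ to $T'+\eps$ and
let $\eps\to0$.

Let $h_j:=1/\sup_{J_j}|T'|$, and let $I_{j,l}$ be the closed subinterval of $J_j$ on
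which $|T'|\ge2^{-l}/h_j$. Write $I_j:=I_{j,1}$. Log-concavity gives
$|I_{j,l}|\le l|I_j|$, and so
\[
  \frac{|I_j|}{2h_j}\le\int_{J_j}|T'|=2\le\sum_{l\ge1}\frac{2^{-l}}{h_j}\,l|I_j|
  =\frac{2|I_j|}{h_j}.
\]
Thus $h_j\le|I_j|\le4h_j$. With $\xi_j$ the midpoint of $I_j$, we define
\[
  \eta(x):=\min_j\,(h_j+|x-\xi_j|).
\]
This function has Lipschitz constant one. On $J_j$, the function $|T'|$ is unimodal
with a maximum at some $\xi^*\in I_j$, and hence $|T'(x)||x-\xi^*|\le2$. Since
$|\xi^*-\xi_j|\le2h_j$, it follows that
\begin{equation}\label{eq:Tprime}
  |T'|\le5/\eta\qquad\text{on }[0,1].
\end{equation}
We use \eqref{eq:Tprime} if $|x-y|\le\eta(x)/2$, and $|T|\le1$ otherwise, to obtain
\begin{equation}\label{eq:kernel}
  \mathcal K(x,y):=\Big(\frac{T(x)-T(y)}{x-y}\Big)^2\le\frac{225}{(\eta(x)+|x-y|)^2}
  \qquad\forall x,y\in[0,1].
\end{equation}

\subsection{The pointwise inequality}

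\begin{theorem}\label{thm:riesz}
Let the knots be simple and $0<\beta\le1$. For all $s\in S$ and all $x\in(0,1)$ other
than the knots,
\[
  \beta^2|s'(x)|\le\int_{\{y\in[0,1]\,:\,|T(y)|<\beta\}}|s(y)|\,\mathcal K(x,y)\,dy .
\]
\end{theorem}
\begin{proof}
For all but finitely many $\alpha\in(-1,1)$, the spline $A=T-\alpha$ is regular and
$A(x)\ne0$. It has one zero $z_j(\alpha)$ in each cell. We differentiate
\eqref{eq:pf}, use \eqref{eq:fprime} and multiply by $A(x)^2=(T(x)-T(z_j))^2$. This
gives
\[
  \big|s'(x)(T(x)-\alpha)-s(x)T'(x)\big|
  \le\sum_j\frac{|s(z_j)|\,\mathcal K(x,z_j)}{|T'(z_j)|}.
\]
The expression between the bars on the left, integrated against
$-\operatorname{sign}\alpha$ over $(-\beta,\beta)$, equals $\beta^2s'(x)$. On the
right, we integrate over the same interval and substitute $y=z_j(\alpha)$.
\end{proof}

\section{A robust local approximation estimate}\label{sec:app}

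\subsection{Removing a zero}

Let $a<z$. We call $w:\R\setminus\{z\}\to\R$ a \emph{right window} with base $a$ and
pole $z$ if
\begin{itemize}
\item $w$ is nondecreasing on each side of $z$, nonnegative on the left and nonpositive
on the right;
\item $w(a)=1$, and $|w(x)|\le(z-a)/|x-z|$ for all $x\ge a$.
\end{itemize}
\emph{Left windows} are the mirror images of right windows.

\begin{lemma}\label{lem:window}
Let $A$ be regular, $A(z)=0$ and $a<z$. Then $w:=f_z/f_z(a)$ is a right window. For all
but finitely many $\eps>0$, the spline $(w+\eps)A$ is regular. Its zeros are those of
$A$, with $z$ replaced by the point of $(z,\infty)$ where $w=-\eps$.
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:pf}. For $x<z$, we have $-f_z(x)=(z-x)^{-1}+\gamma_z(x)>0$, and
$0\le\gamma_z(x)\le\gamma_z(a)$ if $x\ge a$. For $x>z$, we have
$0\le f_z(x)\le(x-z)^{-1}$. Together with the monotonicity of $f_z$, this shows that
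$w$ is a window. The rest follows since $w$ is piecewise rational and runs from
$-\infty$ to $0$ on $(z,\infty)$.
\end{proof}

\subsection{Approximation of step functions}

\begin{lemma}\label{lem:step}
For every cell $J_j$ and every integer $N\ge2$, there is a spline $s_j\in S$ with
\[
  |\chi_{\xi_j}(x)-s_j(x)|+\eta(x)|s_j'(x)|\le c_N\big(1+|x-\xi_j|/h_j\big)^{-N}
\]
at all points $x\in(0,1)$ other than the knots.
\end{lemma}
\begin{proof}
For $p=1$, the cell is a knot span of length $2h_j$, and we take the linear ramp across
it. Let $p\ge2$. We drop the index $j$, write $I_j=[a,b]$ and $d(x)=|x-\xi|/h$, and
assume that $T$ increases on $J$. Let $k=2N$. In this proof, $c$ may depend on $N$.

Let $x_1<x_2<\dots$ and $x_{-1}>x_{-2}>\dots$ be the end points of the cells to the
right and to the left of $\xi$. Once the boundary is reached, we continue these
sequences with the values $1$ and $0$. We set $\Lambda:=(x_{-k-1},x_{k+1})$.

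\textbf{Step 1: removing the zeros of $T'$ in $\Lambda$.}
Start from a regular spline $T'+\eps\in\partial S$. Its zeros tend to the inner end
points of the cells as $\eps\to0$. For each $1\le i\le k$ with $x_i<1$ in turn, apply
Lemma~\ref{lem:window} in $\partial S$ to the current spline and its zero near $x_i$,
with base $a$. Then do the same for the points $x_{-i}>0$, $1\le i\le k$, with left
windows and base $b$.

Let all the parameters $\eps$ tend to zero. By Helly's selection theorem, the windows
converge pointwise along a subsequence to windows $w_i$ with poles $x_i$. As
$\partial S$ has finite dimension,
\[
  B:=T'W\in\partial S,\qquad W:=\prod_iw_i .
\]
The sign changes of $T'$ in $\Lambda$ are cancelled by those of the windows, so
$B\ge0$ on $\Lambda$.

We claim that $B$ is log-concave on $\Lambda$. The points where a window is nonzero,
together with its pole, form an interval containing $[a,b]$. Let $U$ be the interior of
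the intersection of these intervals with $\Lambda$. Then $B=0$ on $\Lambda\setminus U$.
If $y\in U$ lies to the right of the pole of a right window, then this window is
negative at $y$. Hence the zero created by it eventually lies to the right of $y$. The
same is trivially true if $y$ lies to the left of the pole, and left windows behave
symmetrically. So the approximating splines eventually have no zero in any given
compact subinterval of $U$. The claim follows from Lemma~\ref{lem:logc}.

\textbf{Step 2: decay inside $\Lambda$.}
On $[a,b]$ all windows are at least $1$, and at $\xi$ they are at most $2$. Hence
\begin{equation}\label{eq:center}
  hB\ge\tfrac12\ \text{ on }[a,b],\qquad hB(\xi)\le4^k .
\end{equation}
As $\xi-a\ge h/2$, log-concavity yields $hB\le ce^{cd}$ on $[\xi,x_{k+1})$.

Let $D:=32(k+1)(1+8k)^k$, and suppose that $a+Dh\in\Lambda$. The points of
$[a+Dh/2,a+Dh]$ at distance at least $Dh/(8k)$ from $x_1,\dots,x_k$ form a set of
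measure at least $Dh/4$. On this set, the right windows are bounded in modulus by
$1+8k$ and the left ones by $1$. Since $\int_a^{x_{k+1}}|T'|\le2(k+1)$, the set
contains a point where $hB\le\frac14$. Beyond this point, \eqref{eq:center} and
log-concavity give $B\le B(\xi)2^{-d/D}$. The left side is analogous. In all cases,
\begin{equation}\label{eq:lobe}
  0\le hB\le c\,e^{-d/c}\qquad\text{on }\Lambda .
\end{equation}

\textbf{Step 3: decay outside $\Lambda$.}
Suppose that $x_{k+1}<1$. On $(x_k,1]$, the function $W$ has one sign and $|W|$ is
nonincreasing. Recall that $|T|\le1$ and that $|T'|$ has integral $2$ over each cell.
The second mean value theorem gives, for $x\ge x_{k+1}$,
\begin{equation}\label{eq:tail}
  \Big|\int_x^1B\Big|\le2|W(x)|\le2|W(x_{k+1})|\le\int_{x_k}^{x_{k+1}}B .
\end{equation}
We claim that
\begin{equation}\label{eq:W}
  |W(x)|\le c(1+d(x))^{-N}\qquad\text{for }x\ge x_{k+1}.
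\end{equation}
Write $d=d(x)$. If $d\le4$ or $d(x_k)\ge\sqrt d$, this follows from \eqref{eq:lobe} and
\eqref{eq:tail}. Otherwise, each of the $k=2N$ right windows is bounded in modulus at
$x$ by $(\sqrt d+2)/(d-\sqrt d)\le4/\sqrt d$, and each left window by $1$. This proves
\eqref{eq:W}. The same estimates hold to the left of $\Lambda$.

\textbf{Step 4: conclusion.}
By \eqref{eq:tail}, the integrals of $B$ over $[x_k,1]$ and $[0,x_{-k}]$ are
nonnegative. With \eqref{eq:center}, this gives $\int_0^1B\ge\frac12$. We set
\[
  s_j(x):=\int_0^xB\Big/\int_0^1B .
\]
The bound for $\chi_\xi-s_j$ follows from \eqref{eq:lobe}--\eqref{eq:W}. For the
derivative, we use \eqref{eq:lobe} and $\eta\le h(1+d)$ in $\Lambda$. Outside
$\Lambda$, we use \eqref{eq:W} and $\eta|B|\le5|W|$, which holds by \eqref{eq:Tprime}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} for simple knots}

Let $\bar\eta(t):=\min\{\eta(t),t,1-t\}$. For $t\in(0,1)$, we choose $s^t\in S$ as
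follows. If $\bar\eta(t)$ equals $t$ or $1-t$, let $s^t$ be the constant $1$ or $0$,
respectively. Otherwise let $s^t=s_j$, where $j$ is the first index with
$\eta(t)=h_j+|t-\xi_j|$. Then $h_j$ and $|t-\xi_j|$ are at most $\bar\eta(t)$, and
Lemma~\ref{lem:step} gives in all cases
\begin{equation}\label{eq:st}
  |\chi_t(x)-s^t(x)|+\eta(x)|(s^t)'(x)|\le c_N\big(1+|x-t|/\bar\eta(t)\big)^{-N}.
\end{equation}

We now show that
\begin{equation}\label{eq:equiv}
  c^{-1}\bar\eta\le\rho\le c\,\bar\eta .
\end{equation}
The upper bound follows from \eqref{eq:st} with $N=2$. For the lower one, let
$s=Q\chi_t$, so that $|s|\le1+|\chi_t-s|$. For $|x-t|\le\bar\eta(t)/2$,
Theorem~\ref{thm:riesz}, \eqref{eq:kernel} and the Cauchy--Schwarz inequality give
\[
  |s'(x)|\le c\,\eta(x)^{-1}+c\,\rho(t)^{1/2}\eta(x)^{-3/2}\le c/\bar\eta(t).
\]
Thus $|s(x)-s(t)|\le\frac14$ for $|x-t|\le\bar\eta(t)/c$. On one half of this interval
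we have $|\chi_t-s|\ge\frac14$, which proves \eqref{eq:equiv}.

Statement (i) follows from Theorem~\ref{thm:riesz}, \eqref{eq:kernel} and
\eqref{eq:equiv}. Since $u=u(0)+\int_0^1u'(t)\chi_t\,dt$, statement (ii) follows from
\eqref{eq:st} and \eqref{eq:equiv} with
\begin{equation}\label{eq:Pi}
  \Pi u:=u(0)+\int_0^1u'(t)\,s^t\,dt .
\end{equation}
Finally, $\bar\eta$ has Lipschitz constant one, and $\bar\eta<\eps$ only within
distance $\eps$ of the points $0,\xi_1,\dots,\xi_{n-1},1$. This gives (iii). \qed

\section{Stable splittings of spline spaces}\label{sec:split}

The knots are again arbitrary. With a matching pair of estimates at hand, we can use
the stability argument of \cite[Section~3]{HT}.

\subsection{Stable splittings in one dimension}

\begin{theorem}\label{thm:stable1}
For every spline space $S$ of degree $p\ge1$ and every $u\in H^1(0,1)$,
\[
  \tfrac12\norm{\rho u'}^2\le\norm{\rho(Qu)'}^2+\norm{\rho(u-Qu)'}^2
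  \le c\norm{\rho u'}^2 .
\]
\end{theorem}
\begin{proof}
It suffices to bound $\norm{\rho(Qu)'}$. By Corollary~\ref{cor:norm},
\[
  \norm{\rho(Qu)'}\le\norm{\rho(\Pi u)'}+c\norm{Q(u-\Pi u)}\le c\norm{\rho u'}.
  \qedhere
\]
\end{proof}

The weight can also be moved from the $H^1$-seminorm to the $L_2$-norm. Let $p\ge2$ and
$S\subset C^1[0,1]$. Put $S^\circ:=S\cap H^1_0(0,1)$, and let $\omega$ be the mesh size
of $\partial S$. It is continuous and positive on $(0,1)$, with $\omega(t)=t+O(t^2)$
near $0$ and likewise near $1$. By Hardy's inequality, $\norm{u/\omega}$ is finite on
$H_0^1(0,1)$. Let $Q_\omega$ and $R$ be the projectors from $H^1_0(0,1)$ onto $S^\circ$
which are orthogonal for $\norm{u/\omega}$ and $\norm{u'}$, respectively.

\begin{theorem}\label{thm:omega}
Let $p\ge2$ and $S\subset C^1[0,1]$. For all $s\in S^\circ$ and $u\in H_0^1(0,1)$,
\[
  \norm{s'}\le c\norm{s/\omega},\qquad
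  \norm{(u-Ru)/\omega}\le c\norm{u'},\qquad
  \norm{(Q_\omega u)'}\le c\norm{u'} .
\]
\end{theorem}
\begin{proof}
We apply Corollary~\ref{cor:norm} to $\partial S$. The first estimate follows from
\[
  \norm{s'}^2=-\int_0^1ss''\le\norm{s/\omega}\norm{\omega s''}
  \le c\norm{s/\omega}\norm{s'}.
\]
The derivative of $v=u-Ru$ is orthogonal to $\partial S^\circ$ and to the constants,
hence to $\partial S$. For $\phi\in H^1(0,1)$, therefore,
\[
  \int_0^1v\phi'=-\int_0^1v'\phi
  \le\norm{v'}\min_{g\in\partial S}\norm{\phi-g}\le c\norm{u'}\norm{\omega\phi'}.
\]
We choose $\phi'=v/\max\{\omega,\eps\}^2$ and let $\eps\to0$ to get the second
estimate. The third follows from
$\norm{(Q_\omega u)'}\le\norm{(Ru)'}+c\norm{(Q_\omega v)/\omega}$.
\end{proof}

\subsection{A stable splitting in arbitrary dimensions}

Let $S_1,\dots,S_d$ be spline spaces with mesh sizes $\rho_i$ and $L_2$-projectors
$Q_i$, where $Q_i$ acts on the variable $x_i$. Then $\mathbf Q=Q_1\cdots Q_d$ is the
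$L_2$-projector onto $\mathbf S=S_1\otimes\dots\otimes S_d$. With norms taken over
$(0,1)^d$, let
\[
  |u|_\rho^2:=\sum_{i=1}^d\norm{\rho_i(x_i)\,\partial_iu}^2 .
\]

\begin{theorem}
For arbitrary degrees $p_i\ge1$ and arbitrary knots, all $s\in\mathbf S$ and
$u\in H^1((0,1)^d)$ satisfy
\[
  |s|_\rho^2\le c\,d\norm s^2,\qquad\norm{u-\mathbf Qu}\le c|u|_\rho,\qquad
  \tfrac12|u|_\rho^2\le|\mathbf Qu|_\rho^2+|u-\mathbf Qu|_\rho^2\le c|u|_\rho^2 .
\]
The constant $c$ does not depend on $d$.
\end{theorem}
\begin{proof}
The first estimate is Corollary~\ref{cor:norm}, applied in each variable. The $Q_i$ are
commuting orthogonal projectors, so $\norm{u-\mathbf Qu}^2\le\sum_i\norm{u-Q_iu}^2$.
This gives the second. For $l\ne i$, $Q_l$ commutes with $\rho_i\partial_i$. Hence
$\norm{\rho_i\partial_i\mathbf Qu}\le\norm{\rho_i\partial_iQ_iu}$, and
Theorem~\ref{thm:stable1} gives the third.
\end{proof}

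\section{Multigrid and outliers}\label{sec:mg}

\subsection{A mass smoother without boundary correction}

Consider $-u''=f$ on $(0,1)$ with homogeneous Dirichlet conditions. Let
$S_0^\circ\subset\dots\subset S_L^\circ$ be spaces as in Theorem~\ref{thm:omega}, with
weights $\omega_\ell$, Ritz projectors $R_\ell$ and stiffness matrices $K_\ell$.
Degrees and knots may change from level to level. Let $M_\ell$ be the matrix of the
form $\int_0^1uv\,\omega_\ell^{-2}$. It is banded like the usual mass matrix. We use
the smoothing step $u\mapsto u+\tau M_\ell^{-1}(f-K_\ell u)$ and an exact solver on
level $0$.

\begin{theorem}
Let all spaces consist of $C^1$ splines of degree at least two, and assume
$\omega_{\ell-1}\le\gamma\,\omega_\ell$ for $\ell=1,\dots,L$. There is an absolute
constant $\tau>0$ such that the V-cycle with $\nu\ge1$ pre- and post-smoothing steps
reduces the error in the energy norm at least by the factor
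$c\gamma^2/(c\gamma^2+\nu)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:omega}, we have $\tau K_\ell\le M_\ell$ for an absolute $\tau$, and
\[
  \tau^{-1}\norm{(I-R_{\ell-1})v}_{M_\ell}^2\le C\norm v_{K_\ell}^2
  \qquad\forall v\in S_\ell^\circ
\]
with $C=c\gamma^2$. Under these two conditions, the theorem of Braess and Hackbusch
\cite{BH} (see also \cite[Section~7.2]{Hackbusch}) bounds the contraction number by
$C/(C+\nu)$.
\end{proof}

The ratio $\gamma$ can be computed from \eqref{eq:rho}. We do not bound it for
particular coarsening rules, and we make no claim about this smoother for $d>1$.

\subsection{A parametrization which controls the outliers}

It was observed numerically in \cite{CRBH} that a nonlinear parametrization removes the
outlier frequencies. We prove a statement of this kind up to a constant factor, for a
different map, uniformly in the degree and the knots.

\begin{theorem}\label{thm:param}
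Let $S\subset C[0,1]$ be a spline space of degree $p\ge1$ and dimension $n$. There is a
smooth bijection $\theta$ of $[0,1]$ with $\theta'>0$ such that, for all
$1\le q\le\infty$ and $s\in S$,
\[
  \norm{(s\circ\theta^{-1})'}_q\le c\,n\,\norm{s\circ\theta^{-1}}_q .
\]
In particular, the largest Galerkin eigenvalue of the Neumann Laplacian in the mapped
space lies between $\pi^2(n-1)^2$ and $c\,n^2$.
\end{theorem}
\begin{proof}
Let the knots be simple; for the general case, see the Appendix. We set
\[
  \sigma_j(x):=\frac{h_j}{h_j^2+(x-\xi_j)^2},\qquad\sigma:=\sum_j\sigma_j,\qquad
  \theta(x):=\int_0^x\sigma\Big/\int_0^1\sigma .
\]
Let $E_j:=\{y\in J_j:|T(y)|<\frac12\}$. The integral of $|T'|$ over
$J_j\setminus I_{j,8}$ is at most $\sum_{l\ge9}4l\,2^{1-l}<\frac12$. Hence
$E_j\subset I_{j,8}$, and $|y-\xi_j|\le32h_j$ on $E_j$. Also, $E_j$ has distance at
least $h_j/2$ from the ends of $J_j$, so $\eta\ge h_j/2$ on $E_j$.

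Theorem~\ref{thm:riesz} with $\beta=\frac12$, the symmetry of $\mathcal K$ and
\eqref{eq:kernel} now give
\[
  |s'|\le c\sum_j\mu_j\sigma_j,\qquad\mu_j:=h_j^{-1}\int_{E_j}|s| .
\]
We have $\int\sigma_j\le\pi$, and $\sigma\ge1/(ch_j)$ on $E_j$. For $q<\infty$, two
applications of Jensen's inequality yield
\[
  \int_0^1\Big|\frac{s'}\sigma\Big|^q\sigma\le c^q\sum_j\mu_j^q
  \le c^q\int_0^1|s|^q\sigma .
\]
The estimate follows by a change of variables, since $\int_0^1\sigma\le\pi n$. For
$q=\infty$, we pass to the limit. The lower bound for the eigenvalue is the min-max
principle.
\end{proof}

\section*{Appendix}

It remains to extend Theorems~\ref{thm:main} and~\ref{thm:param} to multiple knots.
Choose spaces $S^\nu$ of the same degree and dimension as $S$, with simple knots which
converge to those of $S$. Their B-splines are bounded by one. Together with their
derivatives, they converge to the B-splines of $S$ at every point which is not a knot
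of $S$ (cf.~\cite{deBoor}). The mass matrices thus converge to the nonsingular mass
matrix of $S$. This has two consequences: $\rho^\nu\to\rho$ pointwise, and a bounded
sequence of splines $s^\nu\in S^\nu$ has bounded B-spline coefficients.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), apply the estimate to the spline in $S^\nu$ which has the same coefficients as
$s$. We have $\rho(x)>0$ because $\chi_x\notin S$, so dominated convergence applies.
The first claim of (iii) passes to the limit directly, and the second by Fatou's lemma.

For (ii), formula \eqref{eq:Pi} shows that the coefficients of $\Pi^\nu u$ have the
form $u(0)+\int_0^1u'\alpha_i^\nu$. By \eqref{eq:st}, the functions $\alpha_i^\nu$ are
bounded in $L_\infty(0,1)$. Along a subsequence, they converge weakly$^*$, and their
limits define $\Pi$. The left-hand side of (ii) then converges at every point which is
not a knot. The right-hand side converges by dominated convergence.
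\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
All multiplicities are at most $p$, so the derivatives of the B-splines of $S^\nu$ are
bounded uniformly in $\nu$. The numbers $h_j^\nu\le\frac12$ therefore stay away from
zero. Along a subsequence, $h_j^\nu$ and $\xi_j^\nu$ converge. Then $\sigma^\nu$
converges uniformly to a smooth positive function $\sigma$ with
$\int_0^1\sigma\le\pi n$. The weighted inequality passes to the limit for $q<\infty$,
and we conclude as before.
\end{proof}

\end{document}
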